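# Arbitrarily Weak Data Augmentations Isolate Content at the Supervised Rate Exactly When Style Has at Least Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised learning is known to identify invariant content from infinitely many pairs of views, however slightly the augmentations perturb style. We ask how far this guarantee extends to $N$ pairs. For periodic nonlinear mixing of Sobolev smoothness $\beta$ on $n$ dependent latents, we prove a lower bound for all learning methods and construct an estimator that attains it. The two bounds agree up to constants at every augmentation strength $\sigma$. The answer depends on the number of *style* variables. With one, the supervised rate $N^{-2\beta/n}$ is attainable if and only if $\sigma\gtrsim N^{-1/(2n)}$. With two, the threshold is $N^{-1/n}\sqrt{\log N}$. With three or more, every $\sigma>0$ suffices. We also show that, for any number of style variables, an invertible encoder can align all training pairs exactly and still miss the optimal rate by a power of $N$.

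## 1 Introduction

Data augmentation supplies a learner with pairs of observations that have the same meaning, without saying what that meaning is. Von Kügelgen et al. [1] model this by splitting the latent variables into *content*, which the two views share, and *style*, which may change. They show that the distribution of pairs determines content up to an invertible map.

Their condition on the augmentation is very weak. Each style variable need only change occasionally, within an arbitrarily small neighbourhood of its value. This suffices at the population level, since a function with zero style derivatives is constant in style. With finite data, each local comparison leaves some uncertainty, which may accumulate along the many small steps between two distant styles. We determine the resulting cost.

**Related work and its relation to ours.** The results of [1] have been extended to several modalities [3], to partial observability [4], to the recovery of style [5], and to imperfectly aligned encoders [6]. These are population statements. The closest finite-sample result is due to Lyu et al. [2, Thm. 3]. For independent latent blocks and an encoder class of Rademacher complexity $O(N^{-1/2})$, they bound the mean squared style derivative of an empirical minimiser by $O(N^{-1/3})$ plus an approximation term. They give no lower bound and do not treat local augmentations. Tahmasebi et al. [7] study how many elements of a *known* group are needed for optimal learning, whereas here the invariance must itself be estimated.

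The distinction between one, two and three dimensions is that of electrical networks and Pólya's recurrence theorem [8]. It governs estimation from *noisy* differences along the edges of a *known* graph [9, 10]. In particular, our factor $R$ below has the form found by Chen [10] for ranking on grids with a comparison radius. Our problem has no noise and no given graph, and the surfaces along which comparisons are made are the unknown. We show that resistance nevertheless determines the minimax error, through a fractional power.

**Structure and contributions.** After the background (§2) and the statistical problem (§3), we state our results (§4) and discuss their scope (§5). Full proofs are in Appendix A. Our contributions are:

- a lower bound on the error of content recovery at every augmentation strength (Thm. 4.1);
- a matching upper bound with no logarithmic gap (Thm. 4.2), giving what is, to our knowledge, the first sharp rate in both sample size and augmentation strength for the model of [1];
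- an example showing that exact alignment and invertibility do not ensure this rate (Thm. 4.3).

## 2 Preliminaries and background

**Content and style.** In [1], an observation is $x=f(z)$, where $f$ is a diffeomorphism and $z=(c,s)\in\mathbb R^{n_c}\times\mathbb R^{n_s}$. We take $n_c,n_s\ge1$ and write $n=n_c+n_s$. The second view is $\tilde x=f(\tilde z)$, where $\tilde z=(c,\tilde s)$ and $\tilde s$ differs from $s$ in a random subset $A$ of coordinates. An encoder *block-identifies* content if its output is $h(c)$ for an invertible $h$. By [1, Thm. 4.3], any smooth invertible encoder whose first $n_c$ outputs agree almost surely across views does so.

**Learning from labels.** For $\beta>n/2$, the optimal mean squared error for recovering an $H^\beta$ function of $n$ variables from $N$ exact values has order $N^{-2\beta/n}$, and i.i.d. sample points attain it [11, 12]. We call this the *supervised rate*.

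**Notation and standard facts.** Periodic means $\mathbb Z^n$-periodic. Norms of periodic functions are taken on the torus $\mathbb T^n$, and $\|\cdot\|$ is the $L^2$ norm. We use three known facts.

- **(F1)** Let $\beta>n/2+1$, and consider diffeomorphisms $\Phi$ with $\Phi-\mathrm{id}$ periodic and in $H^\beta$. Inversion is continuous in $H^\beta$. Moreover, $\|v\circ\Phi\|_{H^\beta}\le C\|v\|_{H^\beta}$, with $C$ controlled by $\|\Phi-\mathrm{id}\|_{H^\beta}$ and the bi-Lipschitz constant of $\Phi$ [13].
- **(F2)** Given at most $d+1$ points in a fixed cube, any $F\in C^d$ agrees at these points with a polynomial of degree at most $d$ whose coefficients are $O(\|F\|_{C^d})$, uniformly over the points. This is Kergin interpolation, and the bound follows from Micchelli's integral formula [14].
- **(F3)** If $\Sigma$ is Lipschitz and uniformly elliptic on a torus and $F$ has mean zero, the mean-zero solution of $-\mathrm{div}(\Sigma\nabla\psi)=F$ satisfies $\|\psi\|_{H^2}\le C\|F\|$ [15, Thm. 8.8].

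## 3 Problem formulation

We observe $N$ independent pairs $(x_i,\tilde x_i)$. Fix $L\ge2$ and an integer $\beta>n/2+8$, so that $H^\beta\subset C^8$. The following assumptions specify a subclass of the model in [1]. Periodicity removes boundary effects.

**Assumption 3.1 (Mixing).** The unknown $f$ belongs to the class $\mathcal F$ of $C^\infty$ diffeomorphisms of $\mathbb R^n$ for which $f-\mathrm{id}$ and $f^{-1}-\mathrm{id}$ are periodic with $H^\beta$ norm at most $L$.

**Assumption 3.2 (Latents).** The unknown density $p_z$ is smooth and positive on $\mathbb R^n$. The density $\bar p$ of $z\bmod 1$ satisfies $\bar p\ge1/L$ and $\|\bar p\|_{C^1}\le L$.

**Assumption 3.3 (Style changes of strength $\sigma$).** We have $\tilde s=s+\sigma\xi$, where $\sigma\in(0,1]$ and $\xi$ is independent of $z$ with a fixed law of the following form. A subset $A\sim p_A$ is drawn, $\xi_{A^c}=0$, and $\xi_A$ has a smooth density that is supported in the unit ball and positive at the origin. Every style index lies in some $A$ with $p_A(A)>0$.

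Content and style may be dependent, $f$ need not be close to the identity, and style variables may change one at a time.

**Definition 3.4 (Block-identification error).** For an encoder $g:\mathbb R^n\to\mathbb R^{n_c}$, let
$$\mathrm{err}_M(g)=\inf_h\ \mathbb E\,|g(x)-h(c)|^2,$$
where $x=f(c,s)$ is a fresh observation and $h$ ranges over the $M$-bi-Lipschitz bijections of $\mathbb R^{n_c}$.

Without a bound on $h^{-1}$, a constant encoder would have zero error. Throughout, constants in $\lesssim$ and $\asymp$, and the meaning of "large $N$", depend only on $n_c,n_s,\beta,L$ and the law of $\xi$. *They never depend on $\sigma$.*

## 4 Theory: the minimax rate of block-identification

Let $\varepsilon=N^{-1/n}$ be the sample spacing. Put $\tau=\max(\sigma,\varepsilon)$ and $\alpha=2\beta/(2\beta+n_c)$, and define
$$r=N^{-2\beta/n}R^{\alpha},$$
with $R$ given by the following table.

| $n_s$ | $R$ | $r\asymp N^{-2\beta/n}$ if and only if | Order of $R^\alpha$ for $\sigma\le\varepsilon$ |
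|---|---|---|---|
| $1$ | $1+\varepsilon/\tau^2$ | $\sigma\gtrsim N^{-1/(2n)}$ | $N^{\alpha/n}$ |
| $2$ | $1+(\varepsilon/\tau)^2\log N$ | $\sigma\gtrsim N^{-1/n}\sqrt{\log N}$ | $(\log N)^\alpha$ |
| $\ge3$ | $1$ | $\sigma>0$ | $1$ |

In all cases, $1\le R\lesssim1/\tau$.

### 4.1 A lower bound for all learning methods

**Theorem 4.1 (Cost of weak augmentations).** *For large $N$, all $\sigma\in(0,1]$, all $M\ge1$ and every estimator $\hat g$,*
$$\sup_{f,p_z}\ \mathbb E\,\mathrm{err}_M(\hat g)\gtrsim M^{-2}r,$$
*where the supremum is over Assumptions 3.1 and 3.2.*

**Proof sketch.** We place a prior on $f$ with three parts: Fourier modes, bumps at scale $\varepsilon$, and finer bumps. The pairs link the first family of bumps into small clusters. Making a mode constant on each cluster hides it from the data, up to a nonlinear remainder that the finer bumps cancel exactly. A Bayesian Cramér–Rao argument [16] then bounds the posterior variance of each mode from below.

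**Intuition.** Detail of $f$ at scale $\varepsilon$ cannot be resolved, and it acts on each pair like noise of size $\varepsilon^\beta\sigma/\tau$. A mode with style frequency $k_s$ changes across a pair by $\min(1,\sigma|k_s|)$ times its amplitude. Slowly varying dependence on style is therefore the hardest to detect. Its total contribution involves $\sum|k_s|^{-2}$, which is dominated by the highest frequencies exactly when $n_s\ge3$.

**Discussion.** The style variables are directly observed in our construction. The bound therefore survives if the learner is told $s$, $\tilde s$ and $A$ for every pair. The main difficulty is the absence of noise: a mode that is only approximately hidden could still be read off from exact observations.

### 4.2 A matching upper bound

**Theorem 4.2 (Attaining the bound).** *There are a constant $M_0$ and an estimator $\hat g$, which may use $\sigma$, such that for large $N$ and all $\sigma\in(0,1]$,*
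$$\sup_{f,p_z}\ \mathbb E\,\mathrm{err}_{M_0}(\hat g)\lesssim r.$$
*Hence the minimax risk has order $r$ for every fixed $M\ge M_0$.*

**Proof sketch.** A pilot encoder provides coordinates in which the surfaces of constant content are nearly flat. We correct it by averaged stochastic gradient descent on the alignment loss [17, 18], doubling the frequency cutoff as in Krieg's multilevel method [11]. Low style frequencies receive larger steps. An Aubin–Nitsche duality argument [19] converts a small population gradient into a small content error.

**Intuition.** With at least three style variables, there are enough paths between distant styles for local errors to average out. Arbitrarily small augmentations then give the same rate as exact content labels.

**Discussion.** The estimator knows neither $f$ nor $p_z$, and it does not need to learn which style variables changed.

### 4.3 Exact alignment does not suffice

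**Theorem 4.3 (Suboptimal empirical minimisers).** *Let $f=\mathrm{id}$. There are an admissible $p_z$ and a constant $\sigma_0>0$ such that the following holds for large $N$ and $\sigma\le\sigma_0$. With probability at least $0.9$, some invertible encoder $g\in\mathcal F$ satisfies $g(x_i)_{1:n_c}=g(\tilde x_i)_{1:n_c}$ for all $i$, and yet, for every $M$,*
$$\mathrm{err}_M(g_{1:n_c})\gtrsim N^{-2\beta/n}\tau^{-2}\gtrsim r/\tau.$$

**Proof sketch.** We hide a single slow mode from the realised sample, using the clusters from Thm. 4.1.

**Discussion.** This encoder globally minimises the empirical version of the objective in [1, Thm. 4.3] over the correctly specified class. For $\sigma\le\varepsilon$, it loses a factor of order at least $N^{1/n}$, even when $n_s\ge3$. The theorem concerns the worst minimiser and does not say which one a given optimiser selects.

## 5 Discussion

**Theory vs practice.** Our results concern rates in $N$ at fixed dimension, under periodicity and substantial smoothness. We have not optimised the condition on $\beta$, and we report no experiments. The pilot encoder is found by search, so Thm. 4.2 makes no claim about computation or about InfoNCE. As in [1], the data are independent pairs. A learner who can compose augmentations repeatedly may increase $\sigma$, and the table shows what strength is sufficient.

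**Conclusion.** The local support condition of [1] makes all augmentation strengths equivalent for identifiability. They are also equivalent for the rate of estimation if and only if there are at least three style variables.

# Appendix

**Overview.** Appendix A.1 contains two lemmas. Appendices A.2–A.4 prove the three theorems.

## A Proofs

Throughout, $N$ is large. We write points as $(y,t)\in\mathbb R^{n_c}\times\mathbb R^{n_s}$ and frequencies as $k=(k_c,k_s)$. The projection $P$ subtracts from a periodic function its mean over $t$. Define
$$I_K=\{k\in\mathbb Z^n:|k|_\infty\le K,\ k_s\ne0\},\qquad \mu_k=\min(1,\tau^2|k_s|^2),\qquad K_*=\varepsilon^{-1}R^{-1/(2\beta+n_c)}.$$
Then $K_*\le1/\varepsilon$, $\log K_*\asymp\log N$, and $\varepsilon^{2\beta}\le r=K_*^{-2\beta}\lesssim\varepsilon^{2\beta-1}$.

### A.1 Two lemmas

**Lemma A.1.** $\ \varepsilon^{2\beta+n}\sum_{k\in I_{K_*}}\mu_k^{-1}\asymp r$.

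*Proof.* We have $\mu_k^{-1}\asymp1+(\tau|k_s|)^{-2}$. Hence the left side has order
$$\varepsilon^{2\beta}(\varepsilon K_*)^{n_c}\Big[(\varepsilon K_*)^{n_s}+\varepsilon^{n_s}\tau^{-2}\sum_{0<|k_s|_\infty\le K_*}|k_s|^{-2}\Big].$$
The inner sum has order $1$, $\log N$ and $K_*^{n_s-2}$ for $n_s=1$, $n_s=2$ and $n_s\ge3$, respectively. In the first two cases, the bracket has order $R^{-n_s/(2\beta+n_c)}+(R-1)\asymp R$. In the third, it has order $1+(\varepsilon/\tau)^2\asymp R$. Finally, $(\varepsilon K_*)^{n_c}R=R^\alpha$. ∎

Convolve a smooth, compactly supported probability density on $\mathbb R$ with $\beta$ copies of $1_{[-1/2,1/2]}$, and let $B$ be the $n$-fold tensor product of the result. Put $J=\lceil\Lambda/\varepsilon\rceil$ for a large constant $\Lambda$. For $j\in(\mathbb Z/J)^n$, let $B_j$ be the periodisation of $B(Jx-j)$. These functions form a tensor-product partition of unity with bounded overlap. For an array $G=(G_j)$, write $QG=\sum_jG_jB_j$. For each fixed $m$,
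$$\|QG\|_{C^m}\lesssim J^m\max_j|G_j|,\qquad \|QG\|_{H^m}^2\lesssim J^{2m-n}\sum_jG_j^2,\tag{1}$$
with constants independent of $\Lambda$. Let $G^k_j=\cos(2\pi k\cdot j/J)$ and $\psi_k=QG^k$.

**Lemma A.2.** *For $\Lambda$ large enough and $k\in I_{1/\varepsilon}$, the following hold.*

*(a) $P\psi_k=\psi_k$, $\ 1/2\le\|\psi_k\|\le1$ and $\|\psi_k\|_{H^\beta}\lesssim|k|^\beta$. If $k'\in I_{1/\varepsilon}\setminus\{\pm k\}$, then $\psi_k$ and $\psi_{k'}$ have disjoint Fourier supports.*

*(b) Given $N$ independent latent pairs $(z_i,\tilde z_i)$ with $\bar p\le2$, there is an array $\bar G^k$, determined by these pairs and bounded by $1$, such that*
$$Q\bar G^k(z_i)=Q\bar G^k(\tilde z_i)\ \text{ for all } i,\qquad \|Q\bar G^k-\psi_k\|\le\tfrac18,\qquad \mathbb E|\bar G^k_j-G^k_j|^4\lesssim\mu_k^2.$$

*Proof.* (a) By Poisson summation, $Q$ maps the array $e^{2\pi ik\cdot j/J}$ to
$$\sum_{m\in\mathbb Z^n}\hat B(k/J+m)\,e^{2\pi i(k+Jm)\cdot x}.$$
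We have $|k/J|_\infty\le1/\Lambda$ and $\hat B(0)=1$. For $m\ne0$, the $\beta$ box factors and the smooth factor give $|\hat B(k/J+m)|\lesssim|k/J|^\beta|m|^{-\beta-n}$. Together with $|\psi_k|\le1$, this proves (a).

(b) Say that pair $i$ *touches* $j$ if $B_j(z_i)\ne0$ or $B_j(\tilde z_i)\ne0$. Join $j$ and $j'$ if $j_c=j'_c$ and some pair touches both. On each connected component, let $\bar G^k$ equal the value of $G^k$ at the lexicographically first index.

Fix $i$, and a $j_c$ whose content factor is nonzero at $c_i$. The array $\bar G^k_{(j_c,\cdot)}$ is constant over all style indices active at $s_i$ or $\tilde s_i$. The style factors sum to one, so the first claim follows.

Only $O(N)$ indices are touched. Thus (1) gives $\|Q\bar G^k-\psi_k\|^2\le CNJ^{-n}\le C\Lambda^{-n}$, with $C$ independent of $\Lambda$. This is the second claim.

A pair touches $O(1)$ indices, and it touches any given index with probability $O(J^{-n})$. A shortest path of length $m$ uses $m$ distinct pairs. By independence and a union bound over ordered lists of pairs, the probability that some index is at graph distance $m$ from $j$ is at most $(CNJ^{-n})^m\le2^{-m}$. Each edge moves $j_s/J$ by $O(\tau)$ on the torus. Hence $|\bar G^k_j-G^k_j|\le\min(2,C\tau|k_s|m_j)$, where $m_j$ has a geometric tail. The last claim follows. ∎

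### A.2 Proof of Theorem 4.1

We construct a prior, find directions in parameter space that leave the data unchanged, bound the posterior variance, and translate the bound into block-identification error.

**Step 1: the prior.** Let $\mathbf e$ be the first content coordinate vector. For a smooth periodic scalar function $u$, put
$$g_u(x)=x+u(x)\mathbf e,\qquad f_u=g_u^{-1}.$$
Let $p_x$ be the convolution of $1_{[0,1]^n}$ with a standard Gaussian, so that $x\bmod1$ is uniform. Let $p_z$ be the law of $g_u(x)$. Then $\bar p=(1+\partial_1u)^{-1}\circ f_u$. By (F1), if $\|u\|_{H^\beta}$ is below a small constant, then $(f_u,p_z)$ is admissible, $\|u\|_{C^1}\le1/2$ and $\bar p\le2$.

The law of the *design* $(x_i,\xi_i)_{i\le N}$ does not depend on $u$. The data $\mathcal D$ consist of the design and the numbers $\Delta_i$ defined by
$$\tilde x_i=(y_i+\Delta_i\mathbf e,\ t_i+\sigma\xi_i),\qquad \Delta_i+u(\tilde x_i)-u(x_i)=0.\tag{2}$$

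Let $J'=\lceil\varepsilon^{-1-1/\beta}\rceil$ and $d=2\beta+2$. For $l\in(\mathbb Z/J')^n$ and multi-indices $|\gamma|\le d$, let $B'_{l\gamma}$ be the periodisation of $(J'x-l)^\gamma B(J'x-l)$. Let $I^+$ contain one element of each pair $\pm k$ in $I_{K_*}$, and put $v_k=\varepsilon^\beta(N\mu_k)^{-1/2}$. Define the linear family
$$u_a=\kappa\Big[\sum_{k\in I^+}a_kv_k\psi_k+\varepsilon^\beta\sum_ja_jB_j+\varepsilon^{\beta+1}\sum_{l,\gamma}a_{l\gamma}B'_{l\gamma}\Big].$$
Under the prior $\pi$, all coordinates of $a$ are independent, with density $\pi_0(\theta)\propto(1-\theta^2)^4$ on $[-1,1]$. The function $\nu=-(\log\pi_0)''=8(1+\theta^2)/(1-\theta^2)^2$ has a finite second moment under $\pi_0$.

Each of the three terms in the bracket has $H^\beta$ norm $O(1)$. For the first, Lemmas A.1 and A.2(a) bound the squared norm by $CK_*^{2\beta}\sum v_k^2\lesssim1$. For the other two, use bounded overlap, $\varepsilon^\beta J^\beta\lesssim1$ and $\varepsilon^{\beta+1}J'^\beta\lesssim1$. Fix a constant $\kappa>0$ small enough that every $u_a$ in the support of the prior is admissible.

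Define the rescaled norm $[F]=\max_{m\le d}J'^{-m}\|F\|_{C^m}$. By Cauchy–Schwarz, $\sum v_k\lesssim(Nr)^{1/2}\lesssim\varepsilon^{\beta-(n+1)/2}\le\varepsilon^8$. Therefore, on the support of the prior,
$$\|u_a\|\lesssim\sqrt r,\qquad [u_a]\lesssim\varepsilon^8,\qquad \|u_a\|_{C^1}\lesssim\varepsilon^6.\tag{3}$$

**Step 2: directions that leave the data unchanged.** Let $\mathcal E$ be the event that, modulo $1$, both of the following hold:

- the supporting cube of each $B'_{l0}$ meets at most $\beta+1$ of the observed pairs;
- the observed points are distinct, except that $\tilde x_i=x_i$ when $\xi_i=0$.

This event is determined by $\mathcal D$. The second condition holds almost surely. Given $a$, the pairs are independent and both views have bounded densities modulo $1$, so
$$\mathbb P(\mathcal E^c)\lesssim J'^n(NJ'^{-n})^{\beta+2}\lesssim\varepsilon^{n/\beta}\to0.$$
On $\mathcal E$, apply (F2) in each rescaled cube, and sum the resulting polynomials against the partition of unity $B'_{l0}$. For any smooth periodic $F$, this gives a combination $\mathcal IF$ of the $B'_{l\gamma}$ that equals $F$ at all observed points and has coefficients $O([F])$.

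Fix $k\in I^+$. Apply Lemma A.2(b), conditionally on $a$, to the latent pairs $(g_{u_a}(x_i),g_{u_a}(\tilde x_i))$. Put
$$F=(Q\bar G^k)\circ g_{u_a}-Q\bar G^k,\qquad W=Q\bar G^k+\mathcal IF.$$
Then $W(x_i)=Q\bar G^k(z_i)=Q\bar G^k(\tilde z_i)=W(\tilde x_i)$ for every $i$. Also,
$$F(x)=u_a(x)\int_0^1(\partial_1Q\bar G^k)(x+\theta u_a(x)\mathbf e)\,d\theta.$$
In the coordinates $J'x$, the inner maps have bounded derivatives of orders $1$ to $d$, since $J'[u_a]\lesssim1$. The chain rule, (1) and (3) thus give $[F]\lesssim J[u_a]\lesssim\varepsilon^7$.

We can write $\kappa v_kW=u_b$, where $b_k=1$, the other Fourier coordinates of $b$ vanish, and
$$b_j=(N\mu_k)^{-1/2}(\bar G^k_j-G^k_j),\qquad |b_{l\gamma}|\lesssim(N\mu_k)^{-1/2}\varepsilon^6.$$
Set $b=0$ outside $\mathcal E$. There are $O(N)$ indices $j$ and $O(N\varepsilon^{-2})$ indices $(l,\gamma)$, and $\mu_k\ge\varepsilon^2$. Summing over all coordinates $\iota$ of $b$, we obtain
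$$\sum_\iota(\mathbb E\,b_\iota^4)^{1/2}\lesssim1,\qquad N\|\partial_1u_b\|_\infty^2\lesssim Nv_k^2\varepsilon^{-2}\le\varepsilon^{2\beta-4}.\tag{4}$$
Define the linear functional $\ell_k(a)=\langle u_a,\psi_k\rangle/\|\psi_k\|$. On $\mathcal E$, Lemma A.2 gives
$$\ell_k(b)\ge\kappa v_k\big(\tfrac12-\tfrac18-O(\varepsilon^7)\big)\ge\kappa v_k/4.\tag{5}$$

**Step 3: the posterior variance.** Condition on the design. Discard the indices with $\xi_i=0$, for which $\Delta_i=0$. The remaining equations (2) read $\Delta+\mathsf Ta=0$, where the matrix $\mathsf T$ depends only on $\mathcal D$. On $\mathcal E$, it has full row rank, since Step 2 interpolates arbitrary values at the distinct observed points. Implicit differentiation gives
$$\partial\Delta/\partial a=-\mathrm{diag}\big(1+\partial_1u_a(\tilde x_i)\big)^{-1}\mathsf T.$$
By the coarea formula, for almost every $\mathcal D\in\mathcal E$, the posterior has Lebesgue density
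$$\varpi(a)\propto\pi(a)\prod_i\big(1+\partial_1u_a(\tilde x_i)\big)$$
on the affine space $\{a:\mathsf Ta=-\Delta\}$. The factor $\det(\mathsf T\mathsf T^\top)^{-1/2}$ is constant on this space and is absorbed in the normalisation. The density is $C^2$ and compactly supported.

For any vector $b$ with $\mathsf Tb=0$, integration by parts gives
$$\int\big(\ell_k(a)-\mathbb E[\ell_k\mid\mathcal D]\big)\partial_b\varpi=-\ell_k(b),\qquad \int\varpi\,(\partial_b\log\varpi)^2=-\int\varpi\,\partial_b^2\log\varpi.$$
By Cauchy–Schwarz, $\ell_k(b)^2\le\mathrm{Var}(\ell_k\mid\mathcal D)\,\mathcal J(b)$, where
$$\mathcal J(b)=\sum_\iota b_\iota^2\,\mathbb E[\nu(a_\iota)\mid\mathcal D]+4N\|\partial_1u_b\|_\infty^2.$$
This inequality holds simultaneously for all $b\in\ker\mathsf T$, so we may substitute the random vector from Step 2. By (4), Cauchy–Schwarz and Jensen's inequality, $\mathbb E\,\mathcal J(b)\lesssim1$. Using (5) and Cauchy–Schwarz once more,
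$$\mathbb E\,\mathrm{Var}(\ell_k\mid\mathcal D)\ge\frac{(\kappa v_k/4)^2\,\mathbb P(\mathcal E)^2}{\mathbb E\,\mathcal J(b)}\gtrsim v_k^2.$$
Let $a'$ be an independent draw from the posterior, and write $u=u_a$ and $u'=u_{a'}$. Bessel's inequality and Lemma A.1 yield
$$\mathbb E\|P(u-u')\|^2\ge2\sum_{k\in I^+}\mathbb E\,\mathrm{Var}(\ell_k\mid\mathcal D)\gtrsim r.\tag{6}$$

**Step 4: removing the reparametrisation.** Let $\phi$ and $\phi'$ be the content parts of $g_u$ and $g_{u'}$. Let $E$ and $E'$ be the values of $\mathrm{err}_M(\hat g)$ under the two models. For $M$-bi-Lipschitz bijections $h,h'$,
$$|\phi-h^{-1}\circ h'\circ\phi'|\le M\big(|\hat g-h\circ\phi|+|\hat g-h'\circ\phi'|\big).$$
Evaluate this at $x=f_{u'}(c,s)$ for $(c,s)\in[0,1]^n$. On this set, $p_x$ and the Jacobian of $f_{u'}$ are bounded below. The first coordinate of the vector on the left is $(u-u')(f_{u'}(c,s))$ plus a function of $c$. Integrating and taking infima over $h,h'$ gives
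$$\big\|P[(u-u')\circ f_{u'}]\big\|\lesssim M\big(\sqrt E+\sqrt{E'}\big).$$
Since $|f_{u'}-\mathrm{id}|=|u'\circ f_{u'}|$, (3) gives
$$\|(u-u')\circ f_{u'}-(u-u')\|\lesssim\|u-u'\|_{C^1}\|u'\|\lesssim\varepsilon^6\sqrt r.$$
The variables $E$ and $E'$ have the same law. Thus (6) implies $r\lesssim M^2\,\mathbb E[E]+\varepsilon^{12}r$. For large $N$, the Bayes risk is therefore $\gtrsim M^{-2}r$, and so is the maximal risk. ∎

### A.3 Proof of Theorem 4.2

Steps 1 and 2 reduce the problem to learning a function from its differences across pairs. Steps 3 and 4 analyse gradient descent on that problem. Step 5 bounds the content error.

**Step 1: a pilot encoder.** Fix a countable $C^1$-dense subset of $\mathcal F$. Let $g_0$ be its first element such that
$$|g_0(\tilde x_i)_{1:n_c}-g_0(x_i)_{1:n_c}|\le\varepsilon^4|\tilde x_i-x_i|\qquad\text{for all }i\le N/2.$$
Such an element exists because $f^{-1}\in\mathcal F$. Put $\Phi=g_0\circ f=(\Phi_c,\Phi_s)$. By (F1), $\Phi-\mathrm{id}$ and $\Phi^{-1}-\mathrm{id}$ are bounded in $H^\beta$. We claim that, outside an event of probability $O(N\exp(-N^{1/(2n)}/C))$,
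$$\|\nabla_s\Phi_c\|_\infty\lesssim\varepsilon^3.\tag{7}$$

Fix a style index $l$. Choose $A\ni l$ with $p_A(A)>0$, and a cube $\mathcal C_A$ centred at zero on which the density of $\xi_A$ is bounded below. The space $\mathbb T^n\times\mathcal C_A$ has dimension at most $2n-1$. Put $\delta=N^{-1/(2n)}=\sqrt\varepsilon$. By a union bound over a grid, outside an event of the stated probability, every subcube of side $\delta$ contains a point $(z_i,\xi_{i,A})$ from a pair $i\le N/2$ whose subset is $A$.

On this space, the function
$$U(z,\xi)=\sigma^{-1}\big(\Phi_c(c,s+\sigma\xi)-\Phi_c(c,s)\big)=\int_0^1\nabla_s\Phi_c(c,s+\theta\sigma\xi)\,\xi\,d\theta$$
is bounded in $C^7$, uniformly in $\sigma$. It is $O(\delta^8)$ at the sample points. On a cube of side $C_1\delta$, its Taylor polynomial of degree six is therefore $O(\delta^7)$ at the sample points. For a large constant $C_1$, Markov's inequality for polynomials shows that this polynomial is $O(\delta^7)$ throughout the cube, with gradient $O(\delta^6)$. Hence $|\nabla U|\lesssim\delta^6=\varepsilon^3$. Since $\partial_{\xi_l}U(z,0)=\partial_{s_l}\Phi_c(z)$, (7) follows.

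Until the last paragraph of the proof, we condition on a pilot satisfying (7).

**Step 2: choosing the target.** Put $h_0(c)=\int_{[0,1]^{n_s}}\Phi_c(c,s)\,ds$ and $\Phi^\circ(c,s)=(h_0(c),\Phi_s(c,s))$. By (7), $\|\Phi-\Phi^\circ\|_\infty\lesssim\varepsilon^3$. Interpolation with the $C^2$ bound gives $\|\Phi-\Phi^\circ\|_{C^1}\lesssim\varepsilon^{3/2}$. Thus the maps
$$\Phi^\theta=\Phi^\circ+\theta(\Phi-\Phi^\circ),\qquad\theta\in[0,1],$$
are uniformly bi-Lipschitz diffeomorphisms. The Jacobian of $\Phi^\circ$ is block triangular, so $\nabla h_0$ and $\nabla_s\Phi_s$ have bounded inverses. By Hadamard's inverse function theorem, $h_0$ is a uniformly bi-Lipschitz bijection.

Use the pilot coordinates $(y,t)=\Phi(c,s)=g_0(x)$. Given $h_m$, define the periodic function $w_m$ by $y+w_m(y,t)=h_m(c)$. Let $\bar w_m(y)$ be its mean over $t$, and set $h_{m+1}=(\mathrm{id}-\bar w_m)\circ h_m$. Then
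$$w_{m+1}(y,t)=w_m(y,t)-\bar w_m\big(y+w_m(y,t)\big).$$
By induction and (F1), for $m\le\beta$ we have $\|w_m\|_{H^\beta}\lesssim1$ and $\|w_m\|_\infty\lesssim\varepsilon^3$, and hence $\|w_m\|_{C^1}\lesssim\varepsilon^{3/2}$. In particular, each $h_m$ is uniformly bi-Lipschitz.

Averaging the last display over $t$ expresses $\bar w_{m+1}(y)$ as the mean of $\bar w_m(y)-\bar w_m(y+w_m)$. The maps $(y,t)\mapsto(y+\theta w_m,t)$ have Jacobians near one. The fundamental theorem of calculus and Sobolev interpolation therefore give
$$\|\bar w_{m+1}\|\lesssim\varepsilon^3\|\nabla\bar w_m\|\lesssim\varepsilon^3\|\bar w_m\|^{1-1/\beta}.$$
So $\|\bar w_m\|\lesssim\varepsilon^{3\beta(1-(1-1/\beta)^{m+1})}$, which is $O(\varepsilon^\beta)$ at $m=\beta$.

Take $h=h_\beta$ and $w=w_\beta$. The uniform bi-Lipschitz bound on $h$ defines $M_0$. Let $V_K$ be the space of real trigonometric polynomials with frequencies in $I_K$, and let $\Pi_K$ be the orthogonal projection onto it. The remainder $w-\Pi_Kw$ consists of frequencies above $K$ and part of $\bar w_\beta$. Hence
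$$\|w-\Pi_Kw\|_{H^m}\lesssim K^{m-\beta}\qquad(m=0,1,2,\ \ 1\le K\le1/\varepsilon).\tag{8}$$

For a periodic function $e$, write $De=e(\Phi(\tilde z))-e(\Phi(z))$. Since $y+w=h(c)$ is shared across views, $Dw=y-\tilde y$ is *observed* for every pair. We estimate each coordinate of $w$ separately, and from now on treat $w$ as scalar.

**Step 3: the alignment form.** For a fresh pair, let $\mathcal B(e,e')=\mathbb E[De\,De']$ and $|e|_D^2=\mathcal B(e,e)$. Define $D^\circ$, $\mathcal B^\circ$ and $|e|_{D^\circ}$ in the same way using $\Phi^\circ$. Let $(\chi_k)$ be the real orthonormal Fourier basis, with coefficients $e_k=\langle e,\chi_k\rangle$. Put
$$\lambda_k=\min(1,\sigma^2|k_s|^2),\qquad\|e\|_\sigma^2=\sum_k\lambda_ke_k^2.$$
We will use the following estimates:
$$|e|_{D^\circ}\asymp\|e\circ\Phi^\circ\|_\sigma\asymp\|e\|_\sigma,\tag{9}$$
$$\big(\mathbb E|De-D^\circ e|^2\big)^{1/2}\lesssim\sigma\varepsilon^3\|e\|_{H^2},\tag{10}$$
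$$|e|_D\lesssim\min(\|e\|,\sigma\|e\|_{H^1}),\qquad (D\chi_k)^2\le C_0\lambda_k\ \text{ for }k\in I_{1/\varepsilon}.\tag{11}$$

For (9), note that $\mathbb E|e^{2\pi i\sigma k_s\cdot\xi}-1|^2\asymp\lambda_k$. The lower bound follows by integrating over $\mathcal C_A$, for a set $A$ containing the index of a largest coordinate of $k_s$. Parseval's identity and $\bar p\asymp1$ give the first equivalence. For the second, use
$$\|e\|_\sigma^2\asymp\inf_{e=e'+e''}\big(\|e'\|^2+\sigma^2\|\nabla_te''\|^2\big).$$
Composition with the triangular map $\Phi^\circ$ preserves both terms up to constants.

For (10), write $De-D^\circ e$ as the integral of $\partial_\theta\partial_{\theta'}\,e(\Phi^\theta(c,s+\theta'\sigma\xi))$ over $[0,1]^2$. By (7), the integrand is $O(\sigma\varepsilon^3)(|\nabla e|+|\nabla^2e|)$, evaluated at a point that has a bounded density modulo $1$.

The first part of (11) follows from bounded densities and integration along the segment from $z$ to $\tilde z$. The second follows from $|\tilde y-y|\lesssim\sigma\varepsilon^3$ and $|\tilde t-t|\lesssim\sigma$.

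For $e\in V_{1/\varepsilon}$, we have $\|e\|_{H^2}\lesssim\varepsilon^{-2}\sigma^{-1}\|e\|_\sigma$. Thus (9) and (10) imply
$$|e|_D\asymp\|e\|_\sigma\qquad(e\in V_{1/\varepsilon}).\tag{12}$$

**Step 4: gradient descent.** We run epochs with cutoffs $K=1,2,4,\dots,\bar K$. The epoch with cutoff $K$ uses $T=\Lambda'|I_K|$ fresh pairs, where $\Lambda'$ is a large integer constant. Let $\bar K$ be the largest cutoff for which the total is at most $N/2$. Then $\bar K\asymp1/\varepsilon$ and $\bar K\le1/\varepsilon$. Put
$$K_0=\min(K_*,\bar K)\asymp K_*,\qquad Z=\sum_{k\in I_{K_0}}\lambda_k^{-1}.$$

Each epoch starts from the output $v^0$ of the previous one, or from zero. With $D_i$ denoting the difference across its $i$th pair, it performs the updates
$$v^{i+1}_k=v^i_k-\gamma_k\zeta_iD_i\chi_k\quad(k\in I_K),\qquad\zeta_i=D_i(v^i-w),$$
with step sizes
$$\gamma_k=\frac1{2C_0\lambda_k}\Big(\frac1{|I_K|}+\frac{1\{k\in I_{K_0}\}}{\lambda_kZ}\Big).$$
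Its output is $v=T^{-1}\sum_{i<T}v^i$. By (11), $\sum_k\gamma_k(D_i\chi_k)^2\le1$.

Let $q=w-\Pi_Kw$ and $\rho_K=K^{-\beta}\min(1,\sigma K)$. By (8) and (11), $|q|_D\lesssim\rho_K$. Put $e^i=v^i-\Pi_Kw$ and $\|e\|_\gamma^2=\sum_ke_k^2/\gamma_k\lesssim|I_K|\,\|e\|_\sigma^2$. Since $D_ie^i=\zeta_i+D_iq$,
$$\|e^{i+1}\|_\gamma^2\le\|e^i\|_\gamma^2-\zeta_i^2-2\zeta_iD_iq\le\|e^i\|_\gamma^2-\tfrac12\zeta_i^2+2(D_iq)^2.$$
Summing and taking expectations gives
$$\mathbb E\|e^0\|_\gamma^2+\mathbb E\|e^T\|_\gamma^2+\sum_{i<T}\mathbb E\zeta_i^2\lesssim T\Theta_K,\qquad\Theta_K=\frac{\mathbb E\|e^0\|_\sigma^2}{\Lambda'}+\rho_K^2.\tag{13}$$
Each pair is fresh, so $\mathbb E\zeta_i^2=\mathbb E|v^i-w|_D^2$. Convexity and (12) give $\mathbb E\|v-\Pi_Kw\|_\sigma^2\lesssim\Theta_K$. These constants do not depend on $\Lambda'$.

We also have $\|\Pi_{2K}w-\Pi_Kw\|_\sigma\lesssim\rho_K\le2^\beta\rho_{2K}$. Hence
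$$\Theta_{2K}\le(C/\Lambda')\,\Theta_K+C\rho_{2K}^2,\qquad\Theta_1\lesssim\rho_1^2.$$
Choosing $\Lambda'\ge2C\cdot4^\beta$ gives $\Theta_K\lesssim\rho_K^2$ for every epoch.

From now on, consider the last epoch. Here $T\asymp N$ and $\Theta_{\bar K}\lesssim\varepsilon^{2\beta}(\sigma/\tau)^2$. Let $e=v-w$. Every $e'\in V_{\bar K}$ satisfies $\|\nabla_te'\|\lesssim\|e'\|_\sigma/\min(\sigma,\varepsilon)$ and $\|e'\|_{H^2}\lesssim\varepsilon^{-2}\|\nabla_te'\|$. Using (8) and $\tau\min(\sigma,\varepsilon)=\sigma\varepsilon$, we obtain
$$\mathbb E\,\Gamma^2\lesssim\varepsilon^{2\beta},\qquad\text{where }\ \Gamma=\|e\|_\sigma+\varepsilon\|\nabla_te\|+\varepsilon^3\|e\|_{H^2}.\tag{14}$$

The conditional mean of $\zeta_iD_i\chi_k$, given the past, is $\mathcal B(v^i-w,\chi_k)$. Summing the updates therefore gives
$$\mathcal B(e,\chi_k)=\frac{e^0_k-e^T_k}{\gamma_kT}+\mathcal M_k,$$
where $\mathcal M_k$ is an average of martingale differences. By (11) and (13), $\mathbb E\mathcal M_k^2\lesssim\lambda_k\Theta_{\bar K}/T$. For $k\in I_{K_0}$, the step sizes satisfy $(\gamma_k\lambda_k^2)^{-1}\le2C_0Z$. Put $\Xi^2=\sum_{k\in I_{K_0}}\lambda_k^{-2}\mathcal B(e,\chi_k)^2$. Then
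$$\mathbb E\,\Xi^2\lesssim\frac Z{T^2}\,\mathbb E\|e^0-e^T\|_\gamma^2+\frac{Z\Theta_{\bar K}}T\lesssim\frac{Z\Theta_{\bar K}}N\lesssim r.\tag{15}$$
The last inequality uses $(\sigma/\tau)^2\lambda_k^{-1}\le\mu_k^{-1}$ and Lemma A.1.

**Step 5: duality.** Fix a smooth even function $\eta$ that is supported in $[-1,1]^n$ and equals one on $[-\frac12,\frac12]^n$. Let $S$ be the Fourier multiplier $\eta(k/K_0)$. The estimator is
$$\hat g(x)=y+\mathrm{clip}\big(Sv(y,t)\big),\qquad(y,t)=g_0(x),$$
where each coordinate is clipped to $[-1,1]$. Since $|w|\le1$, clipping cannot increase the error. It remains to bound $\|Sv-w\|$.

We have $\|Sw-w\|\lesssim K_0^{-\beta}\lesssim\sqrt r$ and $\|(1-P)Se\|\lesssim\|\bar w_\beta\|\lesssim\sqrt r$. It thus suffices to prove $\mathbb E\|F\|^2\lesssim r$ for $F=PSe$.

Writing $\partial_\xi$ for the derivative in direction $(0,\xi)$, define
$$\mathcal A(e,\psi)=\mathbb E\big[\partial_\xi(e\circ\Phi^\circ)(z)\,\partial_\xi(\psi\circ\Phi^\circ)(z)\big]=\int\nabla_te\cdot\Sigma\,\nabla_t\psi,$$
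where
$$\Sigma\circ\Phi^\circ=\bar p\,|\det\nabla\Phi^\circ|^{-1}\,(\nabla_s\Phi_s)\,\mathbb E[\xi\xi^\top]\,(\nabla_s\Phi_s)^\top.$$
By Step 2 and Assumptions 3.2 and 3.3, $\Sigma$ is uniformly Lipschitz and uniformly elliptic.

For each $y$, solve $-\mathrm{div}_t(\Sigma\nabla_t\psi)=F$ with $\psi$ of mean zero in $t$. Put $\|\psi\|_*=\|\psi\|+\|\nabla_t\psi\|+\|\nabla_t^2\psi\|$ and $\psi'=S\psi\in V_{K_0}$. By (F3),
$$\|\psi\|_*+\|\psi'\|_*\lesssim\|F\|,\qquad\|\psi'\|_{H^2}\lesssim\varepsilon^{-2}\|F\|,\qquad\|F\|^2=\mathcal A(Se,\psi).$$
We bound the last expression through four estimates.

*(a) Moving the smoother.* The convolution kernel of $S$ has absolute first moment $O(1/K_0)$. Its commutator with the Lipschitz matrix $\Sigma$ therefore has norm $O(1/K_0)$ on $L^2$. Hence
$$|\mathcal A(Se,\psi)-\mathcal A(e,\psi')|\lesssim(\varepsilon K_0)^{-1}\Gamma\|F\|.$$

*(b) Passing from derivatives to differences.* Put $e^\circ=e\circ\Phi^\circ$ and $\psi^\circ=\psi'\circ\Phi^\circ$. By triangularity, $\|\psi^\circ\|_*\lesssim\|F\|$. For fixed $\xi$, let $\mathsf d$ and $\partial$ denote the difference and the derivative along $(0,\sigma\xi)$. Then
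$$\int\bar p\,\big(\mathsf de^\circ\,\mathsf d\psi^\circ-\partial e^\circ\,\partial\psi^\circ\big)=\int\bar p\,\mathsf de^\circ\,(\mathsf d\psi^\circ-\partial\psi^\circ)+\int(\mathsf de^\circ-\partial e^\circ)\,\bar p\,\partial\psi^\circ.$$
By Taylor's formula, the first term is $O(\sigma^2\|e^\circ\|_\sigma\|F\|)$. For the second, use Parseval's identity and $|\exp(i\omega)-1-i\omega|\le2|\omega|\min(1,|\omega|)$. This bounds it by $C\|e^\circ\|_\sigma\|\partial(\bar p\,\partial\psi^\circ)\|\lesssim\sigma^2\|e^\circ\|_\sigma\|F\|$. Averaging over $\xi$ and using (9),
$$|\mathcal A(e,\psi')-\sigma^{-2}\mathcal B^\circ(e,\psi')|\lesssim\Gamma\|F\|.$$

*(c) Returning to the pilot coordinates.* By (9) and (12), $|e|_{D^\circ}\lesssim\sigma\|\nabla_te\|$ and $|\psi'|_D\lesssim\sigma\|F\|$. Hence (10) gives
$$\sigma^{-2}|\mathcal B^\circ(e,\psi')-\mathcal B(e,\psi')|\lesssim\varepsilon^3\|e\|_{H^2}\|F\|+\varepsilon^3\|\nabla_te\|\,\|\psi'\|_{H^2}\lesssim\Gamma\|F\|.$$

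*(d) Using the small gradient.* By Cauchy–Schwarz and $\lambda_k\le\sigma^2|k_s|^2$,
$$\sigma^{-2}|\mathcal B(e,\psi')|\lesssim\Xi\,\|\nabla_t^2\psi'\|\lesssim\Xi\,\|F\|.$$

Together, (a)–(d) give $\|F\|\lesssim\Xi+(\varepsilon K_0)^{-1}\Gamma$. By (14), (15) and $\varepsilon\le1/K_0$,
$$\mathbb E\|F\|^2\lesssim r+\varepsilon^{2\beta-2}K_0^{-2}\le r+K_0^{-2\beta}\lesssim r.$$
Since $g_0(x)\bmod1$ has a bounded density, $\mathbb E|\hat g(x)-h(c)|^2\lesssim r$ whenever the pilot satisfies (7).

On the exceptional event of Step 1, take $h=\mathrm{id}$. Clipping ensures that $|\hat g(x)-c|\lesssim1$, and this event has probability $o(r)$. ∎

### A.4 Proof of Theorem 4.3

Take $f=\mathrm{id}$ and $p_z=p_x$ from Appendix A.2. Let $k$ be a unit vector in a style coordinate, so that $\mu_k=\tau^2$. By Lemma A.2(b), (1) and Markov's inequality, with probability at least $0.9$,
$$\|Q\bar G^k-\psi_k\|_{H^m}\lesssim\tau\varepsilon^{-m}\qquad(m=0,\beta).$$
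Put $u=\kappa\,\varepsilon^\beta\tau^{-1}Q\bar G^k$. Then $\|u\|_{H^\beta}\lesssim\kappa(\varepsilon^\beta/\tau+1)\lesssim\kappa$, so $g_u\in\mathcal F$ for a small constant $\kappa$. By Lemma A.2(b), $u(x_i)=u(\tilde x_i)$ for all $i$. Hence $g_u$ aligns every training pair exactly.

For any $h$, the first coordinate of $g_u(x)_{1:n_c}-h(c)$ is $u(c,s)$ plus a function of $c$. Since $p_x$ is bounded below on $[0,1]^n$,
$$\mathrm{err}_M\big((g_u)_{1:n_c}\big)\gtrsim\|Pu\|^2\ge\kappa^2\varepsilon^{2\beta}\tau^{-2}\big(\tfrac12-C\tau\big)^2\gtrsim\varepsilon^{2\beta}\tau^{-2}$$
for small $\sigma_0$ and large $N$. Finally, $r\le\varepsilon^{2\beta}R\lesssim\varepsilon^{2\beta}/\tau$. ∎
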